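# Fixed Inner Iterations in Preconditioned Primal-Dual Methods without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-diagonal preconditioners reduce the number of iterations of the Primal-Dual Hybrid Gradient method (PDHG), but they make one subproblem hard. Liu, Xu, and Yin proposed to spend a fixed number $p$ of simple inner iterations on that subproblem. Their convergence theorem needs strong convexity, coercivity, the Kurdyka–Łojasiewicz (KŁ) property, and a nonsingular preconditioner. It applies to none of their four test problems.

We prove global convergence of the unmodified method without strong convexity, coercivity, or the KŁ property, for a class that contains all separable and all piecewise linear-quadratic convex functions. The singular preconditioners used in imaging are allowed. For separable problems, one value of $p$, determined by the matrices and the inner solver, works for all objective functions and starting points. The iterates have finite length, and the last-iterate residual is $O(k^{-1+\epsilon})$, where $\epsilon$ is exponentially small in $p$. No such uniform $p$ exists for general convex functions.

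In the strongly convex case, we enlarge the known parameter region and find the sharp scaling of the preconditioner under which every $p\ge1$ works.

## 1. Introduction

We study the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(Ax)\tag{1.1}$$

and its dual

$$\operatorname*{minimize}_{z\in\mathbb R^m}\ h(z):=f^*(-A^Tz)+g^*(z),\tag{1.2}$$

where $f$ and $g$ are proper closed convex functions and $A\in\mathbb R^{m\times n}$.

PDHG [5] and the Alternating Direction Method of Multipliers (ADMM) are standard methods for this pair. Both are instances of Preconditioned PDHG (PrePDHG), which measures primal and dual steps with matrices $M_1$ and $M_2$. An effective $M_2$ is usually not diagonal, so the $z$-subproblem needs an iterative solver. The inexact method iPrePDHG of Liu, Xu, and Yin [15] warm-starts that solver and stops it after $p$ steps, with no accuracy test and no correction step.

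Their main result [15, Theorems 3.7, 3.9, 3.10] states that iPrePDHG converges if $f$ is $\mu_f$-strongly convex, $h$ is coercive, $g^*$ is a KŁ function, and

$$\mu_f>\sqrt2\,\|M_1\|,\qquad M_2-\tfrac12AM_1^{-1}A^T\succ c(p)I,\tag{1.3}$$

where $c(p)$ bounds the relative error of the inner solver. Their experiments, however, use a singular $M_2$ and an $f$ that is not strongly convex. This paper addresses that gap.

### 1.1. Background

Convergence of inexact splitting methods on general convex problems is usually obtained in one of two ways. The first makes the errors summable [9, 19], so the subproblems are solved more and more accurately. The second tests a relative error and then makes an extragradient or projection correction [23]. Recent primal-dual versions appear in [1, 17]. Neither approach analyzes the plain iteration with fixed $p$.

A fixed $p$ is known to suffice for certain other schemes. In [4], the subproblem is a linear system and the inner solver is linear and symmetric, so the inner steps can be absorbed into the preconditioner. In [7], a warm-started dual loop is nested in a proximal-gradient method.

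Cyclic block coordinate descent (BCD), the solver preferred in [15], is neither linear nor symmetric. With one epoch it yields a multi-block ADMM, which can diverge [6], even if the last constraint block is the identity [27]. Under polyhedral error bounds, a small, problem-dependent multiplier stepsize restores convergence of multi-block ADMM [13].

An error bound also gives a direct argument for iPrePDHG: a linear contraction survives a small enough relative error. The resulting $p$, however, depends on the error-bound constant, and thus on the objective functions and on the region containing the starting point. Moreover, a separable convex problem need not have a linear error bound at all.

### 1.2. Contributions

First, we introduce functions of *polyhedral type*. This class contains separable functions, piecewise linear-quadratic (PLQ) functions, and smooth strongly convex functions. It is closed under conjugation and, when the subdifferential rules hold, under sums and linear compositions. For this class, the sum of the residuals of an inexact proximal iteration is at most a constant times the initial distance plus the sum of the errors (Theorem 3.4). The usual analysis controls only the squares of the residuals, which is too weak to absorb a fixed relative error.

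Then, we prove that iPrePDHG with fixed $p$ converges globally on this class (Theorem 3.7). For separable $f$ and $g$, the required $p$ does not depend on $f$, $g$, or the starting point. This covers three of the four applications in [15], with the preconditioners used there. With exact subproblems, the theorem gives PDHG and ADMM an $O(1/k)$ last-iterate residual on this class, compared with $o(k^{-1/2})$ in general [8]. We also show that the uniformity fails for general convex $f$ (Proposition 3.10).

Finally, we return to strongly convex $f$ and general $g$. We weaken (1.3) and give a sharp condition under which every $p\ge1$ works (Theorem 3.11).

The closest precedents we know for Theorem 3.4 are the bounded-variation theorems for products drawn from finitely many matrices [25] or relaxed projections [10]. Induction on the dimension is a familiar tool for such products; see also [18]. Describing a nonlinearity by a sector comes from control theory; see [14].

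Our threshold for $p$ comes from a compactness argument, and we do not claim that $p\le3$, as used in [15], always suffices. Corollary 3.9 gives a rule that does not need the threshold.

### 1.3. Organization

Section 2 collects notation and known facts. Section 3 contains the main results, and Section 4 applies them to specific models. Section 5 lists open questions. Three longer proofs are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_M^2=\langle u,Mu\rangle$ for $M\succeq0$, and $\iota_\Omega$ for the indicator function of $\Omega$. For $M\succ0$, let

$$\operatorname{Prox}^M_\phi(x)=\arg\min_y\{\phi(y)+\tfrac12\|y-x\|_M^2\}.$$

This map is nonexpansive in $\|\cdot\|_M$, and we omit $M$ when $M=I$. A function is *separable* if it is a sum of functions of single coordinates. A *box* is a product of closed intervals, possibly unbounded. Polyhedra and polyhedral cones are convex.

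**Lemma 2.1** (Hoffman [12])**.** *For every matrix $E$ there is $H>0$ such that $\operatorname{dist}(z,\{y:Ey\le d\})\le H\|(Ez-d)_+\|$ for all $z$ and all $d$ for which the set is nonempty.*

**Lemma 2.2.**

1. *Linear images and preimages of polyhedra are polyhedra. The closed cone generated by a nonempty polyhedron is polyhedral* [21, Theorems 19.3, 19.7].
2. *The graph of the subdifferential of a proper convex PLQ function is a finite union of polyhedra* [22, Proposition 12.30].
3. *If the graph of $T$ is a finite union of polyhedra and $T^{-1}(0)\neq\emptyset$, there are $\kappa,\epsilon>0$ such that $\operatorname{dist}(w,T^{-1}(0))\le\kappa\|y\|$ whenever $y\in T(w)$ and $\|y\|\le\epsilon$* [20].

The KŁ property appears only in one claim of Theorem 3.11, through the next lemma.

**Lemma 2.3** ([3, Lemma 6])**.** *Let $h$ be a proper closed KŁ function with $\arg\min h$ nonempty and compact. There are $\epsilon>0$ and a continuous concave $\chi:[0,\epsilon)\to\mathbb R_+$, with $\chi(0)=0$ and a continuous positive derivative on $(0,\epsilon)$, such that*

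$$\chi'(h(z)-\min h)\operatorname{dist}(0,\partial h(z))\ge1$$

*whenever $\operatorname{dist}(z,\arg\min h)<\epsilon$ and $0<h(z)-\min h<\epsilon$.*

## 3. Main results

For $w=(x,z)$, define the maximal monotone operator

$$T(w)=(\partial f(x)+A^Tz)\times(\partial g^*(z)-Ax).$$

Its zeros are the primal-dual solution pairs. Throughout, we make the basic assumption of [15].

**Assumption 1.** $f$ and $g$ are proper closed convex, and $W^\star:=T^{-1}(0)\ne\emptyset$.

We measure optimality by

$$\operatorname{Res}(w)=\big\|\big(x-\operatorname{Prox}_f(x-A^Tz),\ z-\operatorname{Prox}_{g^*}(z+Ax)\big)\big\|.$$

Since proximal maps are nonexpansive, $\operatorname{Res}$ is $(2+\|A\|)$-Lipschitz and $\operatorname{Res}(w)\le\operatorname{dist}(0,T(w))$.

### 3.1. Inexact preconditioned PDHG

Iteration $k$ of iPrePDHG computes

$$x^{k+1}=\operatorname{Prox}^{M_1}_f(x^k-M_1^{-1}A^Tz^k).$$

It then obtains $z^{k+1}$ by applying $p$ steps of an iterator $S$, started at $z^k$, to

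$$q_k(z)=g^*(z)-\langle A(2x^{k+1}-x^k),z\rangle+\tfrac12\|z-z^k\|_{M_2}^2.\tag{3.1}$$

Put

$$P=AM_1^{-1}A^T,\qquad \tilde M=\begin{pmatrix}M_1&-A^T\\-A&M_2\end{pmatrix}.$$

**Assumption 2.**

1. $M_1\succ0$ and $M_2\succeq P$.
2. $g^*(z)=\iota_\Omega(z)+\psi(M_2z)$ for a box $\Omega$ and a proper closed convex $\psi$, and $z^0\in\Omega$.

Part 1 is the usual condition $\tilde M\succeq0$ for exact PrePDHG, since

$$\|(x,z)\|_{\tilde M}^2=\|x-M_1^{-1}A^Tz\|_{M_1}^2+\|z\|_{M_2-P}^2.\tag{3.2}$$

It includes the ADMM choice $M_2=P$. Part 2 is no restriction when $M_2\succ0$, in which case we take $\Omega=\mathbb R^m$. Its purpose is to admit singular $M_2$.

**Lemma 3.1.** *Under Assumptions 1 and 2, $q_k$ has a minimizer. There is $H$, depending only on $M_2$, such that for every minimizer $\hat z$,*

$$\operatorname{dist}(z,\arg\min q_k)\le H\|z-\hat z\|_{M_2}\qquad\forall z\in\Omega.$$

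*Proof.* Since $M_2\succeq P$, we have $\ker M_2\subseteq\ker A^T$. Hence, on $\Omega$, $q_k$ is a closed strongly convex function of $M_2z$. The set $M_2\Omega$ is closed by Lemma 2.2. Therefore the minimum is attained, and $\arg\min q_k=\{z\in\Omega:M_2z=M_2\hat z\}$. Now apply Lemma 2.1. Only finitely many constraint matrices arise as the box varies. ∎

Call $\hat w$ an *exact step from $w$* if $\tilde M(w-\hat w)\in T(\hat w)$. This is the proximal point form of PDHG [11]. Let $\hat z^{k+1}$ be the minimizer of $q_k$ nearest to $z^k$. By the optimality conditions of the two subproblems, $\hat w^{k+1}=(x^{k+1},\hat z^{k+1})$ is an exact step from $w^k=(x^k,z^k)$. Define

$$a_k=\|x^{k+1}-x^k\|_{M_1},\qquad b_k=\|\hat z^{k+1}-z^k\|_{M_2},$$

$$r_k=\|w^k-\hat w^{k+1}\|_{\tilde M},\qquad e_k=\|z^{k+1}-\hat z^{k+1}\|_{M_2}=\|w^{k+1}-\hat w^{k+1}\|_{\tilde M}.$$

These numbers satisfy

$$r_k\le a_k+b_k,\qquad b_k\le r_k+a_k,\qquad a_{k+1}\le\|w^{k+1}-w^k\|_{\tilde M}\le r_k+e_k.\tag{3.3}$$

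The bound on $a_{k+1}$ uses (3.2) and the nonexpansiveness of $\operatorname{Prox}_f^{M_1}$. The others are triangle inequalities.

### 3.2. Functions of polyhedral type

**Definition 3.2.** A *polyhedral sector* is a finite union $\mathcal C$ of polyhedral cones in $\mathbb R^d\times\mathbb R^d$ such that $\langle u,v\rangle\ge0$ for all $(u,v)\in\mathcal C$. A proper closed convex function $\phi$ has *type* $\mathcal C$ if

$$(x-x',\,y-y')\in\mathcal C\qquad\text{whenever }y\in\partial\phi(x),\ y'\in\partial\phi(x').$$

It is of *polyhedral type* if it has type $\mathcal C$ for some polyhedral sector $\mathcal C$.

The function itself need not be polyhedral, and one sector can serve many functions.

**Proposition 3.3.**

1. *All separable proper closed convex functions on $\mathbb R^d$ have the type $\{(u,v):u_iv_i\ge0\ \forall i\}$.*
2. *Every proper convex PLQ function is of polyhedral type.*
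3. *For fixed $0<\mu\le L$, all $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient share one type.*
4. *If $\phi$ has type $\mathcal C$, then $\phi^*$ has type $\{(v,u):(u,v)\in\mathcal C\}$.*
5. *If $\phi_j$ has type $\mathcal C_j$, and $\phi=\sum_j\phi_j\circ E_j$ is proper with $\partial\phi(x)=\sum_jE_j^T\partial\phi_j(E_jx)$, then $\phi$ has type $\{(u,\sum_jE_j^Tv_j):(E_ju,v_j)\in\mathcal C_j\ \forall j\}$.*

*Proof.* For part 1, the subdifferential is monotone in each coordinate, and the stated set is a union of $2^d$ orthants.

For part 2, Lemma 2.2 shows that the differences of points in the graph of $\partial\phi$ form a finite union of polyhedra. Take the closed cones they generate. The inequality $\langle u,v\rangle\ge0$ survives scaling and limits.

For part 3, the unit vectors $(u,v)$ with $\langle u,v\rangle\ge\mu\|u\|^2$ and $\|v\|\le L\|u\|$ form a compact subset of the open set $\{\langle u,v\rangle>0\}$. Cover it by finitely many closed cubes inside that open set, and take the cones they generate.

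Part 4 follows from $\partial\phi^*=(\partial\phi)^{-1}$. Part 5 follows from Lemma 2.2 and $\langle u,\sum_jE_j^Tv_j\rangle=\sum_j\langle E_ju,v_j\rangle$. ∎

The next theorem is our main tool. In it, one should think of $u^k+v^k$ as the current point, measured from a solution. Then $u^k$ is the result of an exact proximal step, $v^k$ is the residual, and $u^{k+1}+v^{k+1}-u^k$ is the error.

**Theorem 3.4.** *For every polyhedral sector $\mathcal C$ there is $G\ge1$ such that, for all $K\ge0$ and all $(u^0,v^0),\dots,(u^K,v^K)\in\mathcal C$,*

$$\sum_{k=0}^K\|v^k\|\le G\Big(\|u^0+v^0\|+\sum_{k=1}^K\|u^k+v^k-u^{k-1}\|\Big).$$

*Proof.* See Appendix A. ∎

### 3.3. Accuracy of fixed inner iterations

**Definition 3.5.** The $z$-subproblems are solved to *accuracy $(c,B)$* if, for all $k$,

$$z^{k+1}\in\Omega,\qquad e_k\le c\,b_k,\qquad\|z^{k+1}-z^k\|\le B\,b_k.$$

This extends the bounded relative error condition of [15, Definition 3.3], which reads

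$$\operatorname{dist}(0,\partial q_k(z^{k+1}))\le c'\|z^{k+1}-z^k\|.\tag{3.4}$$

Indeed, suppose $\lambda:=\lambda_{\min}(M_2)>c'$. Strong monotonicity of $\partial q_k$ and (3.4) give $e_k\le(c'/\lambda)(b_k+e_k)$. So Definition 3.5 holds with $c=c'/(\lambda-c')$ and $B=(1+c)/\sqrt\lambda$.

Now let $g^*(z)=\sum_{j=1}^lg_j^*(z_j)$ for a partition of $z$ into $l$ blocks. One epoch of cyclic proximal BCD takes a proximal-gradient step on $q_k$ in each block in turn, with stepsize $\gamma_j$ in block $j$. We require

$$\gamma_j>0,\qquad\gamma_j\|(M_2)_{jj}\|<2,\tag{3.5}$$

where $(M_2)_{jj}$ is the $j$th diagonal block. The case $l=1$ is the proximal-gradient method. Scalar blocks with $\gamma_j=1/(M_2)_{jj}$ give exact coordinate minimization.

**Theorem 3.6.** *Take Assumptions 1 and 2, and let $S$ be one epoch of cyclic proximal BCD satisfying (3.5). There are $C_0,B>0$ and $\rho\in(0,1)$, depending only on $M_2$, the partition, and the stepsizes, such that any $p\ge1$ epochs give accuracy $(C_0\rho^p,B)$.*

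*Proof.* See Appendix B. ∎

### 3.4. Global convergence without strong convexity

**Theorem 3.7.** *Take Assumptions 1 and 2, and let $f$ and $g$ have polyhedral types $\mathcal C_f$ and $\mathcal C_g$. There is $c_0>0$, depending only on $A,M_1,M_2,\mathcal C_f,\mathcal C_g$, such that the following hold whenever the $z$-subproblems are solved to accuracy $(c,B)$ with $c\le c_0$.*

1. *The sequence $w^k$ converges to a primal-dual solution pair, and*
$$\sum_{k\ge0}\big(\|w^{k+1}-w^k\|+\operatorname{Res}(w^k)\big)\le C\operatorname{dist}(w^0,W^\star).$$
2. *For every $k\ge0$,*
$$\operatorname{Res}(w^k)\le C\operatorname{dist}(w^0,W^\star)\,(k+1)^{-1+c/(2c_0)}.$$
3. *If $f$ and $g$ are PLQ, then $w^k$ converges R-linearly.*

*The constant $C$ depends only on $A,M_1,M_2,\mathcal C_f,\mathcal C_g$, and $B$.*

*Proof.* **Step 1: a sector for the iteration.** Differences of points in the graph of $T$ belong to

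$$\mathcal C_T=\big\{\big((u_1,u_2),(v_1+A^Tu_2,\ v_2-Au_1)\big):(u_1,v_1)\in\mathcal C_f,\ (v_2,u_2)\in\mathcal C_g\big\}.$$

The terms with $A$ cancel in the inner product, so $\mathcal C_T$ is a polyhedral sector. Let $N=\tilde M^{1/2}$. By Lemma 2.2 and $\langle Nu,v\rangle=\langle u,Nv\rangle$, the set

$$\tilde{\mathcal C}=\{(Nu,v):(u,Nv)\in\mathcal C_T\}$$

is also a polyhedral sector. If $\hat w$ and $\hat w'$ are exact steps from $w$ and $w'$, then

$$\big(N(\hat w-\hat w'),\ N(w-\hat w)-N(w'-\hat w')\big)\in\tilde{\mathcal C}.\tag{3.6}$$

Let $G$ be the constant of Theorem 3.4 for $\tilde{\mathcal C}$, and set

$$c_0=\frac1{24G},\qquad\eta=4Gc\le\frac16.$$

**Step 2: finite length.** Fix $K$. For $k\le K$, put $R_k=\sum_{j=k}^Kr_j$ and $E_k=\sum_{j=k}^Ke_j$. By (3.3),

$$\sum_{j=k}^Ka_j\le a_k+R_k+E_k.\tag{3.7}$$

Since $e_j\le c(r_j+a_j)$, this gives $E_k\le c(2R_k+a_k+E_k)$. As $c\le\frac12$,

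$$GE_k\le\eta R_k+\tfrac\eta2a_k.\tag{3.8}$$

Every $w^\star\in W^\star$ is an exact step from itself. By (3.6), Theorem 3.4 applies to

$$u^j=N(\hat w^{j+1}-w^\star),\qquad v^j=N(w^j-\hat w^{j+1}),\qquad k\le j\le K.$$

Here $\|u^j+v^j-u^{j-1}\|=e_{j-1}$. Writing $D_k=\inf_{w^\star\in W^\star}\|w^k-w^\star\|_{\tilde M}$, we obtain

$$R_k\le G(D_k+E_k).\tag{3.9}$$

Together with (3.8), this yields

$$R_k\le2GD_k+\tfrac12a_k.\tag{3.10}$$

Let $\sigma_j=a_j+b_j\le r_j+2a_j$. By (3.7) and (3.8), $\sum_{j=k}^K\sigma_j\le4R_k+3a_k$. Using (3.10) and letting $K\to\infty$, we get

$$\sum_{j\ge k}\sigma_j\le8GD_k+5a_k.\tag{3.11}$$

By Definition 3.5 and Lemma 3.1, both $\|w^{k+1}-w^k\|$ and $\|\hat w^{k+1}-w^k\|$ are at most a constant times $\sigma_k$. The same holds for $\operatorname{Res}(w^k)$, because $\operatorname{Res}$ is Lipschitz and $\operatorname{Res}(\hat w^{k+1})\le\|N\|r_k$. Also, for every $w^\star\in W^\star$, nonexpansiveness and (3.2) give

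$$a_0\le\|x^1-x^\star\|_{M_1}+\|x^0-x^\star\|_{M_1}\le\|w^0-w^\star\|_{\tilde M}+\|x^0-x^\star\|_{M_1}.$$

Thus (3.11) with $k=0$ proves the bound in part 1. In particular, $w^k$ converges. Its limit has zero residual, so it belongs to $W^\star$.

**Step 3: the last iterate.** Fix $k<K$. Let $\bar w^k=w^k$, and let $\bar w^{j+1}$ be an exact step from $\bar w^j$ for $j\ge k$, with $\bar w^{k+1}=\hat w^{k+1}$. These steps exist by Lemma 3.1.

For $d_j=\bar w^{j+1}-\bar w^j$, monotonicity of $T$ gives $\langle\tilde M(d_j-d_{j+1}),d_{j+1}\rangle\ge0$. Hence $\|d_j\|_{\tilde M}\le r_k$ for all $j\ge k$.

Apply Theorem 3.4 to the pairs (3.6) with $w=w^j$ and $w'=\bar w^j$, for $k\le j\le K$. The initial term vanishes, and the errors are again $e_{j-1}$. With $i=K-k+1\ge2$, it follows that

$$R_k\le i\,r_k+GE_k.$$

Define $U_k=R_k+\eta a_k$. By (3.8),

$$(1-\eta)U_k\le i\,r_k+\tfrac32\eta a_k\le i\,(r_k+\eta a_k).$$

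On the other hand, (3.3) and $e_k\le cb_k$ give

$$a_{k+1}\le(1+c)r_k+ca_k.\tag{3.12}$$

Since $c\le\min\{1,2\eta\}$, we conclude that

$$U_k-U_{k+1}=r_k+\eta(a_k-a_{k+1})\ge(1-2\eta)(r_k+\eta a_k)\ge\frac\beta iU_k,$$

where $\beta=1-3\eta=1-c/(2c_0)$. Therefore

$$r_K\le U_K\le U_0\prod_{i=2}^{K+1}\Big(1-\frac\beta i\Big)\le U_0\Big(\frac2{K+2}\Big)^\beta\le\Lambda(K+1)^{-\beta},$$

where $\Lambda=2(2GD_0+a_0)$ and the last inequality uses (3.10).

This holds for every $K\ge0$. Induction with (3.12) gives $a_K\le4\Lambda(K+1)^{-\beta}$. Hence $\sigma_K\le9\Lambda(K+1)^{-\beta}$, which proves part 2.

**Step 4: linear convergence.** If $f$ and $g$ are PLQ, the graph of $T$ is a finite union of polyhedra. By Lemma 2.2, $\operatorname{dist}(\hat w^{k+1},W^\star)=O(r_k)$ for large $k$, so $D_k=O(\sigma_k)$. Let $t_k=\sum_{j\ge k}\sigma_j$. Then (3.11) gives $t_k\le C'(t_k-t_{k+1})$ for some $C'$ and all large $k$. Thus $t_k$ decays geometrically, and the distance from $w^k$ to its limit is $O(t_k)$. ∎

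Combining Proposition 3.3(1) with Theorems 3.6 and 3.7 gives the uniform statement.

**Corollary 3.8.** *Fix $A$, $M_1\succ0$, $M_2\succeq P$, a partition, and stepsizes satisfying (3.5). There is $p_0$ such that, for every $p\ge p_0$, the conclusions of Theorem 3.7 hold with $c=C_0\rho^p$ for all separable $f,g$ and all starting points satisfying Assumptions 1 and 2.*

When $p_0$ is unknown, the observed path length can select the number of epochs.

**Corollary 3.9.** *In the setting of Theorem 3.6, let $f$ and $g$ be of polyhedral type. Put $L_k=2+\sum_{j<k}\|z^{j+1}-z^j\|_{M_2}$. At iteration $k$, use the smallest $p_k\ge1$ with $C_0\rho^{p_k}\le L_k^{-2}$. Then $p_k$ is eventually constant, and $w^k$ converges to a point of $W^\star$ with finite length.*

*Proof.* Let $\ell_k=L_{k+1}-L_k$. Since $e_k\le b_k/L_k^2\le b_k/4$, we have $b_k/2\le\ell_k\le2b_k$ and $e_k\le2\ell_k/L_k^2\le\ell_k$.

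Monotonicity of $T$ gives $r_k^2+\|\hat w^{k+1}-w^\star\|_{\tilde M}^2\le\|w^k-w^\star\|_{\tilde M}^2$ for $w^\star\in W^\star$. Hence $r_k\le D_k\le D_0+L_k$. By (3.3), there is $C'$ with $L_{k+1}\le C'L_k$ for all $k$. Consequently,

$$\sum_ke_k\le2C'\sum_k\big(L_k^{-1}-L_{k+1}^{-1}\big)<\infty.$$

Inequality (3.9) holds for arbitrary errors, so $\sum_kr_k<\infty$. Then $\sum_k\sigma_k<\infty$ by (3.3), and convergence follows as in Step 2. Finally, $L_k$ is bounded, so $p_k$ is a bounded nondecreasing sequence of integers. ∎

Corollary 3.8 cannot be extended to all convex $f$, even when $g^*=0$.

**Proposition 3.10.** *Let*

$$M_1=I_4,\qquad M_2=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad A=(M_2^{1/2}\ \ 0),\qquad g^*=0,$$

*and let $S$ be one epoch of exact cyclic coordinate minimization. For every $p\ge1$, there is a subspace $V\subset\mathbb R^4$ such that iPrePDHG with $f=\iota_V$ has an unbounded trajectory.*

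*Proof.* Here $M_2=P\succ0$ and $0\in W^\star$, so Assumptions 1 and 2 hold. One epoch multiplies the subproblem error by $J=\begin{pmatrix}0&-1/2\\0&1/4\end{pmatrix}$. Hence $z^{k+1}-z^k=N_pA(2x^{k+1}-x^k)$, where

$$N_p=(I-J^p)M_2^{-1}=\frac43\begin{pmatrix}1-t&-\frac12+2t\\-\frac12+\frac t2&1-t\end{pmatrix},\qquad t=4^{-p}.$$

This matrix is not symmetric, and its symmetric part $Q$ is positive definite. So $Z=Q^{-1/2}N_pQ^{-1/2}$ is the identity plus a nonzero skew-symmetric matrix. It has a nonreal eigenvalue $\lambda$.

For small $\epsilon>0$, choose $Y\in\mathbb R^{4\times2}$ with orthonormal columns and upper block $\epsilon M_2^{-1/2}Q^{-1/2}$. Let $V$ be the range of $Y$. With $x^k=Y\xi^k$ and $z^k=Q^{1/2}\zeta^k$, the iteration becomes

$$\xi^{k+1}=\xi^k-\epsilon\zeta^k,\qquad\zeta^{k+1}=\zeta^k+\epsilon Z(2\xi^{k+1}-\xi^k).$$

Both roots of $(s-1)^2+\epsilon^2\lambda(2s-1)=0$ are eigenvalues of this linear map. They equal $1\pm\mathrm i\epsilon\sqrt\lambda+O(\epsilon^2)$. Since $\sqrt\lambda$ is not real, one of them has modulus greater than one for small $\epsilon$. ∎

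### 3.5. The strongly convex case

In this subsection we use neither Assumption 2 nor polyhedral type. For $\mu>0$, define

$$\theta(\mu)=\max\Big\{\frac{2-\mu}{2\mu^2},\ \frac3{2(2+\mu)}\Big\}.$$

The first term is the larger one for $\mu<1$, and $\theta(\mu)\le\frac12$ exactly when $\mu\ge1$.

**Theorem 3.11.** *Take Assumption 1 and $M_1\succ0$, and let $f-\frac\mu2\|\cdot\|_{M_1}^2$ be convex for some $\mu>0$. Suppose one of the following holds:*

- *(a) $S$ is one epoch of cyclic proximal BCD satisfying (3.5), $p\ge1$ is arbitrary, and $M_2\succeq2\theta(\mu)P$.*
- *(b) Condition (3.4) holds and $M_2-\theta(\mu)P\succ c'I$.*

*Then $x^k$ converges to the solution of (1.1), $h(z^k)\to\min h$, and every cluster point of $z^k$ solves (1.2). If $h$ is also a coercive KŁ function, then $z^k$ converges.*

*The factor in (a) is sharp. For every $\mu>0$, $0<\theta<\theta(\mu)$, and $p\ge1$, there is an instance with $m=n=2$, $M_2=2\theta P\succ0$, stepsizes satisfying (3.5), and unbounded iterates.*

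*Proof.* See Appendix C. ∎

Condition (1.3) implies (b) with $\mu=\mu_f/\|M_1\|>\sqrt2$. By (a), the ADMM preconditioner $M_2=P$ works with a single epoch as soon as $\mu_f\ge\|M_1\|$, even if $P$ is singular. For convergence of $z^k$ we ask the KŁ property of $h$, whereas [15] states it for $g^*$. Both hold for semialgebraic data.

## 4. Applications

We now check Corollary 3.8 on the models of [15, Section 4]. Let $D$ be the discrete gradient with its zero rows deleted. The colored block orderings in [15] make the diagonal blocks of $M_2$ diagonal, so their inner solver is exact cyclic coordinate minimization.

If $M_1=\tau^{-1}I$ and $M_2=\tau AA^T$, the substitution $(x,z)=(\tau^{1/2}x',\tau^{-1/2}z')$ reduces the method to $\tau=1$ and preserves separability. In this case $p_0$ is also independent of $\tau$.

### 4.1. Total variation denoising and graph cuts

For TV-$L^1$ denoising, $f(u)=\lambda\|u-b\|_1$, $g=\|\cdot\|_1$, and $A=D$. Both functions are separable and PLQ, and $g^*$ is the indicator of a box. Thus iPrePDHG with $M_1=\tau^{-1}I$ and $M_2=\tau DD^T$ converges linearly for $p\ge p_0$. The number $p_0$ depends only on the grid and the ordering.

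For graph cuts, $f$ is linear on $[0,1]^n$ and $A=\operatorname{diag}(\omega)D$, with positive weights $\omega$. The substitution $z'=\operatorname{diag}(\omega)z$ replaces $A$ by $D$, moves the weights into the box, and does not affect exact coordinate minimization. Hence the same $p_0$ works for all weights.

### 4.2. CT reconstruction

Here $f=0$, the matrix $A$ stacks a projection matrix $R$ and $D$, and

$$g^*(z_1,z_2)=\tfrac12\|z_1\|^2+\langle b,z_1\rangle+\iota_{\{\|\cdot\|_\infty\le\lambda\}}(z_2).$$

The choice $M_1=\frac2\tau I$, $M_2=\operatorname{diag}(\tau\|R\|^2I,\ \tau DD^T)$ in [15] satisfies $M_2\succeq P$. Since $M_2z$ determines $z_1$, Assumption 2 holds. We obtain linear convergence, with $p_0$ independent of $b$ and $\lambda$.

### 4.3. Linear constraints and earth mover's distance

Consider minimizing a separable convex $f$ subject to $Ax=b$, under Assumption 1. Then $g^*(z)=\langle b,z\rangle$ with $b$ in the range of $A$, so Assumption 2 holds for $M_1=\tau^{-1}I$ and $M_2=\tau AA^T$. One $p_0$ therefore serves all solvable linear programs in standard form with a given matrix $A$. The same argument covers the earth mover's distance with the $\ell_1$ ground metric.

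The Euclidean version tested in [15] uses the nonseparable norm $\|\cdot\|_{1,2}$, and Corollary 3.8 does not cover it.

## 5. Conclusion

A fixed number of inner iterations makes iPrePDHG converge on separable and PLQ problems, without strong convexity, coercivity, or the KŁ property. For separable problems, that number depends only on the matrices and the inner solver. For strongly convex problems, any number of inner iterations works above an explicit and sharp threshold on the preconditioner.

Two questions remain open. (a) How does the best constant $G$ grow with the grid size for total variation problems? (b) Does every problem involving $\|\cdot\|_{1,2}$ admit a problem-dependent fixed $p$?

## Appendix A. Proof of Theorem 3.4: summable residuals in a polyhedral sector

We use induction on $d$. The case $d=0$ is trivial, so let $d\ge1$. Put $\omega^k=u^k+v^k$ for $k\le K$, and $\omega^{K+1}=u^K$. Define

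$$\epsilon_k=\|\omega^{k+1}-u^k\|,\qquad\ell_k=\|v^k\|+\epsilon_k,\qquad\delta_k=\|\omega^k\|-\|u^k\|,\qquad R=\|\omega^0\|+\sum_{k=0}^K\epsilon_k.$$

It suffices to prove $\sum_k\ell_k\le GR$.

We have $\|\omega^{k+1}-\omega^k\|\le\ell_k$. Since $\|\omega^k\|^2-\|u^k\|^2=2\langle u^k,v^k\rangle+\|v^k\|^2$ and $\langle u^k,v^k\rangle\ge0$, we also have $\delta_k\ge0$ and

$$2\langle u^k,v^k\rangle+\|v^k\|^2\le2\|\omega^k\|\delta_k.\tag{A.1}$$

Summing $\|\omega^{k+1}\|\le\|\omega^k\|-\delta_k+\epsilon_k$ gives

$$\|\omega^k\|\le R,\qquad\sum_k\delta_k\le R.\tag{A.2}$$

**Step 1: the sector near a direction.** Fix a unit vector $\xi$. Among the cones forming $\mathcal C$, call a cone $\mathcal K$ *active* if $(\xi,0)\in\mathcal K$. If $\mathcal K$ is active and $(u,v)\in\mathcal K$, then $(u+t\xi,v)\in\mathcal K$ for all $t\ge0$. This forces $\langle\xi,v\rangle\ge0$.

There is $r\in(0,1]$ with the following property: if $(u,v)\in\mathcal C$ and $\|u-\xi\|+\|v\|\le4r$, then $(u,v)$ and $(u-\xi/2,v)$ lie in a common active cone. To see this, note first that the inactive cones are closed and miss $(\xi,0)$. An active cone is given by finitely many homogeneous linear inequalities. Those that are tight at $(\xi,0)$ are unaffected by subtracting $(\xi/2,0)$, and the others hold near $(\xi/2,0)$. For such $(u,v)$ we get

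$$0\le\langle\xi,v\rangle\le2\langle u,v\rangle.\tag{A.3}$$

Let $\Pi$ be the orthogonal projection onto $\xi^\perp$, and put

$$\mathcal C'=\{(0,0)\}\cup\bigcup_{\mathcal K\text{ active}}\{(\Pi u,v):(u,v)\in\mathcal K,\ \langle\xi,v\rangle=0\}.$$

Since $\langle\Pi u,v\rangle=\langle u,v\rangle$ for $v\perp\xi$, this is a polyhedral sector in $\xi^\perp\times\xi^\perp$. Let $G'\ge1$ be its constant from the induction hypothesis, and set $s=r/(2G')$.

Apply Lemma 2.1 to the cones $\mathcal K\cap\{\langle\xi,v\rangle=0\}$. It gives $H'$ such that every $(u,v)$ in an active cone admits $(\tilde u,\tilde v)\in\mathcal C'$ with

$$\|\tilde u-\Pi u\|+\|\tilde v-v\|\le H'\langle\xi,v\rangle.\tag{A.4}$$

The numbers $r,s,G',H'$ depend only on $\xi$ and $\mathcal C$.

**Step 2: one piece of the sequence.** Suppose $\|\omega^i\|=1$ and $\|\omega^i-\xi\|<s$. Suppose also that $j\ge i$ is the first index with $L:=\sum_{k=i}^j\ell_k\ge r$. We claim that

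$$L\le C_\xi\sum_{k=i}^j(\delta_k+\epsilon_k),\tag{A.5}$$

where $C_\xi\ge1$ depends only on $\xi$ and $\mathcal C$. For $i\le k\le j$, the choice of $j$ gives $\|\omega^k-\omega^i\|<r$, so $\|\omega^k\|\le2$.

First let $\ell_j\ge r$, so that $L\le2\ell_j$. Either $\epsilon_j\ge\ell_j/2$ or $\|v^j\|\ge\ell_j/2$. In the second case, (A.1) gives $\delta_j\ge\|v^j\|^2/4\ge r\ell_j/16$. Both cases give (A.5) with the constant $32/r$.

Now let $\ell_j<r$. For $i\le k\le j$, we then have $\|v^k\|<r$ and

$$\|u^k-\xi\|+\|v^k\|\le\|\omega^k-\xi\|+2\|v^k\|\le s+3r\le4r.$$

By (A.1) and (A.3), $\langle\xi,v^k\rangle\le4\delta_k$. So (A.4) provides $(\tilde u^k,\tilde v^k)\in\mathcal C'$ with

$$\|\tilde u^k-\Pi u^k\|+\|\tilde v^k-v^k\|\le4H'\delta_k.$$

Since $\|\tilde v^k-\Pi v^k\|\le\|\tilde v^k-v^k\|$ and $\|\Pi\omega^i\|\le s$, we obtain

$$\|\tilde u^i+\tilde v^i\|\le s+4H'\delta_i$$

and, for $i<k\le j$,

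$$\|\tilde u^k+\tilde v^k-\tilde u^{k-1}\|\le\epsilon_{k-1}+4H'(\delta_k+\delta_{k-1}).$$

The induction hypothesis bounds $\sum_k\|\tilde v^k\|$. Using $\ell_k\le\|\tilde v^k\|+4H'\delta_k+\epsilon_k$, we find

$$L\le G's+(G'+1)\sum_{k=i}^j\epsilon_k+(8G'+4)H'\sum_{k=i}^j\delta_k.$$

As $G's=r/2\le L/2$, this proves (A.5).

**Step 3: joining the pieces.** Write $r_\xi,s_\xi$ for the numbers from Step 1. Cover the unit sphere by finitely many open balls with centers $\xi$ and radii $s_\xi$. Let $C$ be the largest of the corresponding constants $C_\xi$.

Partition $\{0,\dots,K\}$ from left to right. Suppose the next piece starts at $i$.

- If $\omega^i=0$, then $v^i=0$ by (A.1). Take the piece $\{i\}$, for which $\ell_i=\epsilon_i$.
- Otherwise, choose a ball of the cover that contains $\omega^i/\|\omega^i\|$, with center $\xi$. End the piece at the first $j$ with $\sum_{k=i}^j\ell_k\ge r_\xi\|\omega^i\|$. Since $\mathcal C$ is invariant under positive scaling, (A.5) holds for this piece.
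- If no such $j$ exists, the remaining indices form the last piece. Its sum of $\ell_k$ is less than $\|\omega^i\|\le R$.

Adding over the pieces and using (A.2), we conclude that

$$\sum_{k=0}^K\ell_k\le C\sum_{k=0}^K(\delta_k+\epsilon_k)+R\le(2C+1)R.\qquad∎$$

## Appendix B. Proof of Theorem 3.6: accuracy of cyclic proximal BCD

We follow the error-bound approach to coordinate descent [16], keeping track of the constants. Write $q=q_k$, $y^0=z^k$, and $y^{i+1}=S(y^i)$. Put

$$\nu_0=\min_j\Big(\frac1{\gamma_j}-\frac{\|(M_2)_{jj}\|}2\Big)>0,\qquad L=\max_j\frac1{\gamma_j}+\sqrt l\,\|M_2\|.$$

Let $\tilde q$ be the quadratic part of (3.1). During epoch $i$, block $j$ is changed by some $d_j$ at an intermediate point $y^{i,j}$, and

$$-d_j/\gamma_j-\nabla_j\tilde q(y^{i,j})\in\partial g_j^*(y_j^{i+1}).$$

By the subgradient inequality, this update lowers $q$ by at least $\nu_0\|d_j\|^2$. Moreover, the vector with blocks $-d_j/\gamma_j+(M_2(y^{i+1}-y^{i,j}))_j$ belongs to $\partial q(y^{i+1})$. Since $\|y^{i+1}-y^{i,j}\|\le\|y^{i+1}-y^i\|$, we get

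$$q(y^{i+1})+\nu_0\|y^{i+1}-y^i\|^2\le q(y^i),\qquad\operatorname{dist}(0,\partial q(y^{i+1}))\le L\|y^{i+1}-y^i\|.\tag{B.1}$$

These two inequalities do not use Assumption 2.

For $i\ge1$, we have $y^i\in\operatorname{dom}g^*\subseteq\Omega$, so $Q_i=q(y^i)-\min q$ is finite. Since $q-\frac12\|\cdot\|_{M_2}^2$ is convex,

$$\|y^i-\hat z^{k+1}\|_{M_2}\le\sqrt{2Q_i}.$$

Convexity, (B.1), and Lemma 3.1 now give $Q_{i+1}\le L\|y^{i+1}-y^i\|\,H\sqrt{2Q_{i+1}}$. Thus

$$Q_{i+1}\le2L^2H^2\|y^{i+1}-y^i\|^2\qquad(i\ge0).\tag{B.2}$$

By (B.1) and (B.2), $Q_{i+1}\le\rho^2Q_i$ for $i\ge1$, where $\rho^2=2L^2H^2/(\nu_0+2L^2H^2)$.

It remains to bound the first epoch. The map $S$ fixes $\hat z^{k+1}$ and is Lipschitz with constant $L_S=\prod_j(1+\gamma_j\|M_2\|)$. Since $z^k\in\Omega$, Lemma 3.1 gives $\|y^1-y^0\|\le(1+L_S)Hb_k$. With (B.2), this yields

$$e_k\le\sqrt{2Q_p}\le2LH^2(1+L_S)\rho^{p-1}b_k.$$

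Finally, by (B.1) and (B.2),

$$\|z^{k+1}-z^k\|\le\|y^1-y^0\|+\sum_{i\ge1}\sqrt{Q_i/\nu_0}\le(1+L_S)H\Big(1+\frac{\sqrt2\,LH}{\sqrt{\nu_0}\,(1-\rho)}\Big)b_k.\qquad∎$$

## Appendix C. Proof of Theorem 3.11: the sharp threshold under strong convexity

Our Lyapunov function reweights the augmented Lagrangian used in [15, 26]. For exact ADMM, a related tight descent analysis appears in [24].

After the change of variables $x\mapsto M_1^{1/2}x$, we may take $M_1=I$. Write

$$\varphi(x,z)=f(x)+\langle Ax,z\rangle-g^*(z),$$

$$\Delta_k=x^{k+1}-x^k,\qquad\delta_k=z^{k+1}-z^k,\qquad\bar x^k=x^{k+1}+\Delta_k.$$

**Step 1: the inner loop.** There are $\nu,C>0$ and numbers $s_k\ge\|\delta_k\|$ such that, for $k\ge1$ and $\theta=\theta(\mu)$,

$$g^*(z^{k+1})-g^*(z^k)-\langle A\bar x^k,\delta_k\rangle\le-\theta\|A^T\delta_k\|^2-\nu s_k^2,\tag{C.1}$$

$$\operatorname{dist}(A\bar x^k,\partial g^*(z^{k+1}))\le Cs_k.\tag{C.2}$$

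In case (a), take $s_k=\sum_{i<p}\|y^{i+1}-y^i\|$. The left side of (C.1) equals $q_k(z^{k+1})-q_k(z^k)-\frac12\|\delta_k\|_{M_2}^2$. So (B.1) gives both claims, with $\nu=\nu_0/p$ and $C=L+\|M_2\|$.

In case (b), take $s_k=\|\delta_k\|$. By (3.4) and the subgradient inequality, the left side of (C.1) is at most $-\|\delta_k\|_{M_2}^2+c'\|\delta_k\|^2$. Also, (C.2) holds with $C=c'+\|M_2\|$.

After halving $\nu$, we may assume $\theta>\theta(\mu)$ in (C.1). After decreasing $\mu$ slightly, we may also assume $\mu\ne1$.

**Step 2: descent.** Set

$$t=\max\{\mu,\ 2/\mu-\mu\},\qquad\kappa=\frac{2+\mu+t}{(1+\mu)^2},\qquad\Gamma_k=-\varphi(x^{k+1},z^k)+\frac t2\|\Delta_k\|^2.$$

We have $\kappa=2/(1+\mu)$ for $\mu>1$, and $\kappa=2/(\mu(1+\mu))$ for $\mu<1$. In both cases,

$$t\ge\frac1\mu,\qquad t-\kappa=\frac{(2+\mu)|1-\mu|}{1+\mu}>0,\qquad\kappa+\frac{(\kappa-1)^2}{t-\kappa}=2\theta(\mu).\tag{C.3}$$

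Let $d=A^T\delta_k$ and $y=\Delta_k-d$. The $\mu$-strongly convex function $\varphi(\cdot,z^{k+1})$ has the subgradient $-y$ at $x^{k+1}$ and the subgradient $-\Delta_{k+1}$ at $x^{k+2}$. Hence $\|\Delta_{k+1}\|\le\|y\|/(1+\mu)$, and

$$\varphi(x^{k+1},z^{k+1})-\varphi(x^{k+2},z^{k+1})+\tfrac t2\|\Delta_{k+1}\|^2\le\langle y,\Delta_{k+1}\rangle+\tfrac{t-\mu}2\|\Delta_{k+1}\|^2\le\tfrac\kappa2\|y\|^2.$$

By (C.1),

$$\varphi(x^{k+1},z^k)-\varphi(x^{k+1},z^{k+1})\le\langle d,\Delta_k\rangle-\theta\|d\|^2-\nu s_k^2.$$

Adding these inequalities gives

$$\Gamma_k-\Gamma_{k+1}\ge\nu s_k^2+\tfrac12\big[(2\theta-\kappa)\|d\|^2+2(\kappa-1)\langle d,\Delta_k\rangle+(t-\kappa)\|\Delta_k\|^2\big].$$

The bracket is positive definite by (C.3). So there is $\alpha>0$ such that

$$\Gamma_k-\Gamma_{k+1}\ge\alpha\varrho_{k+1}^2,\qquad\text{where }\varrho_{k+1}=s_k+\|\Delta_k\|+\|\Delta_{k+1}\|.\tag{C.4}$$

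Let $x(z)$ minimize $\varphi(\cdot,z)$. Then $h(z)=-\varphi(x(z),z)$ and $\partial h(z)=\partial g^*(z)-Ax(z)$. Strong convexity gives

$$\|x^{k+1}-x(z^k)\|\le\frac{\|\Delta_k\|}\mu,\qquad0\le\varphi(x^{k+1},z^k)+h(z^k)\le\frac{\|\Delta_k\|^2}{2\mu}.$$

Combine these bounds with $t\ge1/\mu$, (C.2), and $\bar x^{k-1}-x^{k+1}=\Delta_{k-1}-\Delta_k$. For some $b>0$ and all $k\ge2$, we obtain

$$h(z^k)\le\Gamma_k\le h(z^k)+b\varrho_k^2,\qquad\operatorname{dist}(0,\partial h(z^k))\le b\varrho_k.\tag{C.5}$$

**Step 3: convergence.** Let $(x^\star,z^\star)\in W^\star$ and $F_k=\Gamma_k-\min h\ge0$. By (C.4), $\sum_k\varrho_k^2<\infty$. Hence $\|z^k-z^\star\|=O(\sqrt k)$ and $\liminf_k\sqrt k\,\varrho_k=0$. By (C.5) and convexity,

$$F_k\le b\varrho_k\|z^k-z^\star\|+b\varrho_k^2.$$

Since $F_k$ is nonincreasing, $F_k\to0$. Thus $h(z^k)\to\min h$, and cluster points of $z^k$ are minimizers because $h$ is closed. Furthermore,

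$$\tfrac\mu2\|x(z^k)-x^\star\|^2\le\varphi(x^\star,z^k)+h(z^k)\le h(z^k)-\min h,$$

so $x^k\to x^\star$.

Now let $h$ be a coercive KŁ function. We adapt the argument of [2]. If some $F_k=0$, the sequence is eventually constant by (C.4). Otherwise, for each large $k$, either $F_k\le2b\varrho_k^2$ or $h(z^k)-\min h\ge F_k/2$. In the second case, Lemma 2.3 and (C.5) give $b\varrho_k\chi'(F_k/2)\ge1$.

In both cases, the concave function $\Psi(s)=2b\chi(s/2)+2\sqrt{2bs}$ satisfies $\Psi'(F_k)\varrho_k\ge1$. Therefore

$$\Psi(F_k)-\Psi(F_{k+1})\ge\alpha\frac{\varrho_{k+1}^2}{\varrho_k}\ge\alpha(2\varrho_{k+1}-\varrho_k).$$

Summing gives $\sum_k\varrho_k<\infty$, so $z^k$ converges.

**Step 4: sharpness.** Let $\mu>0$, $0<\theta<\theta(\mu)$, and $p\ge1$ be given. Take $M_1=I$, $f=\frac\mu2\|\cdot\|^2$, and $g^*=0$. Let $A$ have unit rows, the second obtained by rotating the first through the angle $\vartheta/(2p)$, where $\vartheta\in(0,2\pi)$. Then $A$ is invertible. Take $M_2=2\theta AA^T$ and scalar blocks with a common stepsize $\gamma$. Condition (3.5) reads $0<\gamma<1/\theta$.

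First consider the limiting value $\gamma=1/\theta$. Each coordinate step reflects the vector $\bar x^k/(2\theta)-A^T(z-z^k)$ across the line orthogonal to a row of $A$. Hence $p$ epochs rotate it through the angle $\vartheta$. Identifying $\mathbb R^2$ with $\mathbb C$ and writing $\zeta^k=A^Tz^k$, we get

$$(1+\mu)x^{k+1}=x^k-\zeta^k,\qquad\zeta^{k+1}-\zeta^k=\frac{1-e^{\mathrm i\vartheta}}{2\theta}\,(2x^{k+1}-x^k).$$

This system has a solution with $x^k=s^k$ whenever

$$\Phi(s):=\frac{2s-1}{(1-s)((1+\mu)s-1)}=\frac{2\theta}{1-e^{\mathrm i\vartheta}}=\theta\Big(1+\mathrm i\cot\frac\vartheta2\Big).\tag{C.6}$$

For $|s|=1$ and $s\ne1$, partial fractions give

$$\operatorname{Re}\Phi(s)=\frac1{2\mu}+\frac{1-\mu}\mu\operatorname{Re}\frac1{(1+\mu)s-1}.$$

This equals $3/(2(2+\mu))$ at $s=-1$ and tends to $(2-\mu)/(2\mu^2)$ as $s\to1$. By continuity, $\operatorname{Re}\Phi>\theta$ somewhere in $\{|s|>1\}$.

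On that connected set, $\Phi$ is continuous and vanishes at infinity. So $\operatorname{Re}\Phi(s)=\theta$ for some $|s|>1$, and we can choose $\vartheta$ to satisfy (C.6). The iteration matrix then has spectral radius greater than one. It depends continuously on $\gamma$, so the same holds for some $\gamma<1/\theta$. ∎
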